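# The Hausdorff dimension of the basin boundaries of the Padé iterations for the matrix sector function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an integer $p\ge2$. The $[k/m]$ Padé iteration for the matrix $p$-sector function has order $n=k+m+1$, and the basins of attraction of its scalar form have a common boundary. We find the Hausdorff dimension of this boundary up to an error that tends to zero as $n\to\infty$, uniformly over the Padé table. The dimension tends to $1$ if $m-k\le n^{2/(p+2)}$. If $m-k=n^{\beta+o(1)}$ with $2/(p+2)\le\beta\le1$, it tends to $2p\beta/(2+(p-2)\beta)$, which increases from $1$ to $2$. For $k=m$ and $p\ge3$ we show that it equals the root of an explicit equation up to $O(n^{-2/p}/\log n)$.

**Keywords:** matrix sector function; Padé approximation; rational iteration; Julia set; Hausdorff dimension

**AMS subject classifications:** 65F60; 41A21; 37F35

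## 1. Introduction

Fix an integer $p\ge2$ and put $\nu=1/p$, $\omega=e^{2\pi i/p}$. If $A^p$ has no eigenvalues on $(-\infty,0]$, the sector function $\operatorname{sect}_p(A)=A(A^p)^{-1/p}$ replaces each eigenvalue of the matrix $A$ by the nearest $p$th root of unity. The case $p=2$ is the matrix sign function; see [5].

For integers $k,m\ge0$ put $n=k+m+1$. We always assume $n\ge2$. The polynomials
$$P(t)=\sum_{j=0}^k\frac{(-k)_j(\nu-m)_j}{j!\,(-k-m)_j}t^j,\qquad Q(t)=\sum_{j=0}^m\frac{(-m)_j(-\nu-k)_j}{j!\,(-k-m)_j}t^j$$
satisfy $P(t)/Q(t)=(1-t)^{-\nu}+O(t^n)$; see [3, 7]. Laszkiewicz and Ziętak [9] used them to define the Padé iterations for the sector function and the matrix $p$th root. On eigenvalues, these iterations act by
$$x_{l+1}=h_{km}(x_l),\qquad h_{km}(x)=x\,\frac{P(1-x^p)}{Q(1-x^p)}.$$
The map $h_{11}$ is Halley's method. The substitution $x\mapsto1/x$ turns $h_{01}$ into Newton's method for $x^p=1$, and $h_{0m}$ into Schröder's method of order $m+1$ (see [4]).

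Earlier work has concentrated on regions of convergence. For $p=2$ and $k\in\{m-1,m\}$, Kenney and Laub [8] proved convergence off the imaginary axis. Iannazzo [6] obtained sectors of convergence for Halley's method. Karp and Lin [7] proved the following conjecture from [9], and the rest of the table is treated in [3].

**Theorem 1.1** ([7]). *If $k\ge m-1\ge0$ and $|1-x_0^p|<1$, then $|1-x_l^p|\le|1-x_0^p|^{n^l}$.*

The basins of the $p$ roots of unity have a common boundary, the Julia set $J_{km}$ of $h_{km}$. At its points an arbitrarily small change of an eigenvalue can change the computed root. Fractal boundaries are regularly seen in experiments with such iterations [2, 9], and for Newton's method with $p=3$ the dimension is numerically about $1.43$ [14]. We ask whether raising the order makes this boundary smoother or rougher. The answer depends on the direction in which one moves through the table.

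**Theorem 1.2.** *Put*
$$\beta_{km}=\frac{\log\max\{1,m-k\}}{\log n},\qquad \Delta_p(\beta)=\max\Big\{1,\ \frac{2p\beta}{2+(p-2)\beta}\Big\}.$$
*For fixed $p\ge2$, the Hausdorff dimension satisfies*
$$\dim J_{km}-\Delta_p(\beta_{km})\to0\qquad\text{as } k+m\to\infty .$$

Thus the dimension tends to $1$ in the whole range of Theorem 1.1. It tends to $2$ along every ray $k/m\to\text{const}<1$, and in particular for Schröder's methods. The transition begins at $m-k\approx n^{2/(p+2)}$, and every number in $[1,2]$ occurs as a limit.

For $k=m$ and $p\ge3$, Theorem 2.8 gives a much more precise formula. When $p=3$ it implies
$$\dim J_{mm}=1+\frac{\log\big(\frac23+\frac2\pi\log(2+\sqrt3)\big)}{\log n}+O\Big(\frac1{\log^2n}\Big).$$

We know of no earlier dimension asymptotics for this family. Asymptotic formulas of this kind are known for some families of fixed degree [13, 15], and our use of sums over preimages follows [10, 13]. The starting point here is the Wronskian identity behind Theorem 1.1. It locates all critical points of $h_{km}$ and so determines its Schwarzian derivative, which in turn controls the preimages uniformly in $k$ and $m$.

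## 2. Main Results

Write $h=h_{km}$, $J=J_{km}$, and
$$d=|k-m|,\qquad D=|p(k-m)+1|,\qquad \delta=(d/n)^{2/p}.$$
Let $\mathbb D$ be the unit disc and $\mathbb D^*=\{|y|>1\}\cup\{\infty\}$. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O$, depend only on $p$ and on the exponent $s$ when one has been fixed. We write $Sh=(h''/h')'-\frac12(h''/h')^2$.

Besides Koebe's one-quarter and distortion theorems, we use two classical facts.

- **The Kraus–Nehari inequality** [11]. If $F$ is univalent in the disc $B(x,r)$, then $|SF(x')|\le6r^2/(r^2-|x'-x|^2)^2$ there.
- **The covering property.** Let $\Omega$ be a conformal disc containing a point $v$, and suppose that a rational map $F$ has no critical value in $\Omega\setminus\{v\}$. Then each component of $F^{-1}(\Omega)$ is a conformal disc containing exactly one preimage of $v$. On that component $F$ is conformally equivalent to $\zeta\mapsto\zeta^e$, where $e$ is the local degree at this preimage.

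The first lemma collects the algebra. For $k\ge m-1$, the formula in (a) is the identity of Karp and Lin [7].

**Lemma 2.1.** (a) *We have $h'(x)=P(1)Q(1)(1-x^p)^{n-1}/Q(1-x^p)^2$. The finite critical points of $h$ are the $p$th roots of unity, which are fixed and have local degree $n$. The local degree at $\infty$ is $D$, with $h(\infty)=\infty$ if $k\ge m$ and $h(\infty)=0$ if $k<m$. The fixed point $0$ has multiplier*
$$\mu=\frac{(1+\nu)_k}{k!}\,\frac{m!}{(1-\nu)_m}>1,\qquad \mu^p\asymp(k+1)(m+1).$$

(b) *The set $X=\{x\in\widehat{\mathbb C}:|1-x^p|\ge1/32\}$ contains $J$ and $h^{-1}(X)$.*

(c) *With $b=D^2-1$ and $a=p^2(n^2-1)-b$, we have $a\asymp\mu^p$ and*
$$Sh(x)=-\frac{x^{p-2}(a+bx^p)}{2(1-x^p)^2}.\tag{2.1}$$

*Proof.* (a) With $t=1-x^p$ we have $h'=W(t)/Q(t)^2$, where $W=PQ+p(t-1)(P'Q-PQ')$ has degree at most $n-1$. Since $h=1+O(t^n)$ near $x=1$, it follows that $W=P(1)Q(1)t^{n-1}$. The Chu–Vandermonde formula gives
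$$P(1)=\frac{(1+\nu)_k\,m!}{(k+m)!},\qquad Q(1)=\frac{(1-\nu)_m\,k!}{(k+m)!}.$$
A common zero of $P$ and $Q$, or a multiple zero of $Q$, would be a zero of $W$. This is impossible because $Q(0)=1$. The remaining claims follow, since $\deg P=k$ and $\deg Q=m$.

(b) The function $f(t)=1-(1-t)(P/Q)^p$ satisfies $f(1-x^p)=1-h(x)^p$ and $f'=(P/Q)^{p-1}W/Q^2$. Its critical values therefore lie in $\{0,1,\infty\}$. Also $f(t)=\alpha t^n+\cdots$ with $0<\alpha=P(1)Q(1)/n\le1$.

By the covering property there is a univalent $\xi:\mathbb D\to\mathbb C$ with $f(\xi(\zeta))=\zeta^n$, $\xi(0)=0$ and $|\xi'(0)|\ge1$. Koebe's theorems give $|f(t)|\le(4|t|)^n$ for $|t|<1/4$. Hence $|f(t)|\le|t|/2$ for $|t|<1/32$, which proves (b).

(c) The function $x^2Sh(x)$ is rational in $z=x^p$. It vanishes at $z=0$, tends to $(1-D^2)/2$ at infinity, and has only a double pole at $z=1$, where $Sh(x)\sim(1-n^2)/(2(x-1)^2)$. These conditions force (2.1). Finally, $a=4p^2km+2p(p+1)m+2p(p-1)k$. ∎

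By the covering property, $h^{-1}$ has a univalent branch $g:\mathbb D\to\mathbb C$ with $g(0)=0$ and $g'(0)=1/\mu$.

Suppose $D>1$. Let $U$ be the component containing $\infty$ of $h^{-1}(\mathbb D)$ if $k<m$, and of $h^{-1}(\mathbb D^*)$ if $k>m$. Then $U=1/\psi(\mathbb D)$ for a univalent $\psi:\mathbb D\to\mathbb C$ with $\psi(0)=0$ and
$$h(1/\psi(\zeta))=\zeta^{D}\quad(k<m),\qquad h(1/\psi(\zeta))=\zeta^{-D}\quad(k>m).$$
All other components of $h^{-1}(\mathbb D)$ and $h^{-1}(\mathbb D^*)$ are mapped univalently. If $D=1$, every component is mapped univalently.

**Lemma 2.2.** *If $D>1$, then $\delta\lesssim|\psi'(0)|\le4$.*

*Proof.* The upper bound holds because $\psi$ omits $1$. Let $\pm$ be the sign of $k-m$, so that $D=pd\pm1$. The leading coefficients of $P$ and $Q$ are $(\nu-m)_k\,m!/(k+m)!$ and $(-\nu-k)_m\,k!/(k+m)!$. Taking their quotient gives
$$|\psi'(0)|^{-D}=\frac{(k!/m!)^{\pm2}\,\mu^{\pm1}}{\nu\,(1\pm\nu)_d\,(1\pm\nu)_{d-1}}.$$
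Here $(k!/m!)^{\pm1}\le n^d$, and the denominator is at least $C^{-d}d^{2d}$. Since $(n/d)^2\lesssim(k+1)(m+1)\le n^2$, we also have $\mu^{\pm1}\le C^d(n/d)^{\pm2\nu}$. Thus $|\psi'(0)|^{-D}\le C^d(n/d)^{2d\pm2\nu}=C^d\delta^{-D}$. ∎

We next estimate the preimages of points of $Y=\{y\in X:1/2\le|y|\le2\}$. Let $T$ be the zero set of $a+bx^p$, and put
$$\rho(x)=\frac1{|xh'(x)|},\qquad \tau(x)=\min\Big\{1,\frac{\operatorname{dist}(x,T)}{|x|}\Big\},\qquad K(R)^2=\frac{R^p(a+bR^p)}{(1+R^p)^2}.$$
If $b=0$, then $T$ is empty and $\tau=1$. By (2.1),
$$|x^2Sh(x)|\gtrsim K(|x|)^2\,\tau(x).\tag{2.2}$$
The reverse inequality holds wherever $|1-x^p|\gtrsim1$. Since $a+b\asymp n^2$, we have
$$K(R)\gtrsim nR^p+(\mu R)^{p/2}\quad(R\le1),\qquad K(R)\gtrsim nR^{-p/2}+\sqrt b\quad(R\ge1).\tag{2.3}$$

**Lemma 2.3.** *Let $y\in Y$. Every $x\in h^{-1}(y)$ satisfies*
$$|Sh(x)|\lesssim|h'(x)|^2,\qquad \rho(x)\lesssim1,\qquad \rho(x)^2K(|x|)^2\big(\tau(x)+\rho(x)\big)\lesssim1.\tag{2.4}$$
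*Moreover, for $1\le s\le2$ and $R>0$,*
$$\sum_{h(x)=y,\ R\le|x|\le2R}\rho(x)^s\lesssim(1+K(R))^{1-s}.\tag{2.5}$$

*Proof.* A disc $B(y,c)$ contains neither $0$ nor a critical value. The inverse branch on it that sends $y$ to $x$ omits $0$ and $\infty$. By Koebe's theorem its image contains $B(x,r)$, where $r=c\rho(x)|x|/4$. Hence $r\le|x|$, and $|Sh|\lesssim r^{-2}$ on $B(x,r/2)$. This gives the first two bounds in (2.4).

As $T$ has at most $p$ points, $B(x,r/2)$ contains a point $x'$ with $\tau(x')\gtrsim\tau(x)+\rho(x)$. Applying (2.2) at $x'$ gives the third bound.

For (2.5) we need a count of preimages. Suppose that $h$ is locally univalent and $|Sh|\le M^2$ in $B(x_0,4r)$. We claim that $h=y$ has $O(1+Mr)$ solutions in $B(x_0,r)$.

Rescale so that $x_0=0$ and $r=1$, and put $\lambda=1+M$. The solutions are the zeros of a nonzero solution $v$ of $v''+\frac12(Sh)v=0$. Let $E=|v(0)|+|v'(0)|/\lambda$. Gronwall's inequality gives $|v|\le Ee^{4\lambda}$ in $B(0,4)$. Cauchy's inequality gives a point $x_1$ with $|x_1|\le1$ and $|v(x_1)|\ge E/2$. Jensen's formula at $x_1$, with radii $2$ and $3$, proves the claim.

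Write $K=K(R)$ and let $0<t\le1$. The preimages in the annulus with $\tau\le t$ lie in $X$. They can be covered by $O(1)$ discs of radius $ctR$ whose fourfold enlargements satisfy $|1-x^p|\gtrsim1$ and $|Sh|\lesssim K^2t/R^2$. So there are $O(1+Kt^{3/2})$ of them.

If $K\le1$, take $t=1$ to get (2.5). If $K>1$, there are $O(1)$ preimages with $\tau\le K^{-2/3}$. By (2.4), each has $\rho^s\lesssim K^{-2s/3}\le K^{1-s}$. For dyadic $t\in[K^{-2/3},1]$, the preimages with $t/2<\tau\le t$ contribute
$$O\big(Kt^{3/2}(Kt^{1/2})^{-s}\big)=O\big(K^{1-s}t^{(3-s)/2}\big).$$
Summing over $t$ completes the proof. ∎

**Lemma 2.4.** *Fix $1<s<2$. There is $c>0$ such that, with $\varepsilon=n^{-c}$, the following bounds hold for sums over the preimages $x$ of any $y\in Y$.*

(a) $\sum\rho(x)^s\min\{|x|,1/|x|\}^s\lesssim\varepsilon$.

(b) $\sum_{|x|\le1}\rho(x)^s\lesssim1$. *If $k>m$, then also $\sum_{|x|\ge1}\rho(x)^s\lesssim1$.*

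(c) *If $k>m$ and $|y|=2$, then $\sum_{x\in U,\,|x|\ge1}\rho(x)^s\lesssim d^{1-s}$.*

(d) *If $k<m$, $D>1$, $|y|=1/2$ and $d/n$ is sufficiently small, then the preimages in $U$ satisfy $|x|>1$, and $\sum_{x\in U}(\rho(x)/|x|)^s\lesssim d^{1-s}\delta^s$.*

*Proof.* (a) Sum (2.5) over dyadic $R$, using $K(R)\gtrsim\sqrt n$ when $\min\{R,1/R\}\ge n^{-1/(2p)}$.

(b) Koebe's theorem for $g$ shows that every preimage has $|x|\ge1/(8\mu)$. If $k>m$, the same theorem for $\psi$ and Lemma 2.2 give $|x|\le8/|\psi'(0)|\lesssim n^{2/p}$. By (2.3), both sums are then bounded by geometric series with largest term $O(1)$.

(c) There are $D\asymp d$ preimages in $U$, and $K(R)\gtrsim d$ for $R\gtrsim1$. Let $R_*$ be the common modulus of the points of $T$. Preimages with $|x|\notin[R_*/2,2R_*]$ have $\tau\gtrsim1$, so $\rho\lesssim1/K(|x|)\lesssim1/d$ by (2.4). The others are covered by two applications of (2.5).

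(d) Let $\Gamma$ be the Jordan curve $\{x\in U:|h(x)|=1/2\}$. It covers the circle $|y|=1/2$ exactly $D$ times, so (2.4) gives
$$\int_\Gamma|Sh|^{1/2}|dx|\lesssim\int_\Gamma|h'||dx|=\pi D.$$
The exterior of $\Gamma$ lies in $U$, so $\Gamma$ surrounds $0$ and $1$. If $\Gamma$ met the closed unit disc, it would have length at least $1/2$ in the annulus $1/2\le|x|\le3/2$. For small $d/n$ we have $|Sh|\gtrsim n^2$ in this annulus. This would give $n\lesssim d$, a contradiction. Thus $|x|>1$ on $\Gamma$.

Now argue as in (c). Here $R_*\asymp1/\delta$, and for $R\ge1$,
$$RK(R)\gtrsim nR^{1-p/2}+dR\ge d/\delta.$$
So the two annuli near $R_*$ contribute $O(d^{1-s}\delta^s)$, and every other preimage contributes $O((\delta/d)^s)$. ∎

To pass from preimages to dimension, define
$$L\varphi(y)=\sum_{h(x)=y}\varphi(x)\,|h'(x)|^{-s},\qquad \varphi_0(x)=|1-x^p|^{-2s/p}.$$
On $X$, the function $\varphi_0$ is comparable to the $s$th power of the spherical density. Let $J'$ be $J$ without the countably many points whose orbits contain $0$ or $\infty$. The next lemma is a standard criterion; compare [10].

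**Lemma 2.5.** *Suppose that $\varphi$ is finite on $J'$, that $\inf_{J'}\varphi/\varphi_0>0$, and that $L\varphi\le\lambda\varphi$ on $J'$ for some $\lambda<1$. Then $\dim J\le s$.*

*Proof.* The hypotheses give $\sum_l\sum_{h^l(x)=y}\|(h^l)'(x)\|^{-s}<\infty$ for $y\in J'$, where the norm is spherical. Since $0$ is repelling, there is $r>0$ such that every orbit in $J'$ visits $\{|y|\ge r\}$ infinitely often.

The only point of $J$ that can be a critical value of an iterate is $0$. So we can cover $J\cap\{|y|\ge r\}$ by finitely many small spherical discs, centred in $J'$, whose doubles contain no such critical value. By Koebe's theorem, the $s$th powers of the diameters of all their iterated inverse images have a finite sum. Every point of $J'$ lies in infinitely many of these images. Hence $J'$ has zero $s$-dimensional Hausdorff measure. ∎

Estimates on $Y$ extend to $X$ by the maximum principle. A univalent inverse branch $G$ on $\mathbb D$ omits the roots of unity. So $\varphi_0(G)|G'|^s$ is locally the modulus of a holomorphic function, even at a pole of $G$. For branches on $\mathbb D^*$ the same is true after multiplication by $|y|^{2s}$. Sums of such functions are subharmonic, which gives the following rule.

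**(M)** If some univalent branches contribute at most $\eta$ to $L\varphi_0$ on $|y|=1/2$, they contribute $O(\eta\varphi_0(y))$ on $|y|\le1/2$. The same holds for $|y|=2$ and $|y|\ge2$.

The rule applies equally to the weights $\varphi_1$ below, for branches that omit $0$ when $k<m$, and for branches that omit $\infty$ when $k>m$.

**Theorem 2.6.** *Fix $1<s<2$ and a sequence of pairs $(k,m)$ with $n\to\infty$. Suppose that either $k\ge m$ throughout, or $k<m$ throughout and $d^{2-s}\delta^s\to0$. Then $\dim J\le s$ for all large $n$.*

*Proof.* By Lemma 2.4(a), $L\varphi_0\lesssim\varepsilon$ on $Y$. If $D=1$, then (M) gives $L\varphi_0\lesssim\varepsilon\varphi_0$ on $X$, and Lemma 2.5 applies. So assume $D>1$.

*The case $k<m$.* The hypothesis implies $d/n\to0$. Put
$$\sigma=s(1-1/D),\qquad \varepsilon'=d^{1-s}\delta^s,\qquad \varphi_1(x)=|x|^{-\sigma}|1-x^p|^{(\sigma-2s)/p}.$$
On $X$ we have $\varphi_1\asymp|x|^{-\sigma}$ for $|x|\le1$ and $\varphi_1\asymp\varphi_0$ for $|x|\ge1/2$. Lemma 2.4(a,b) gives $L\varphi_1\lesssim1$ on $Y$.

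By (M), $L\varphi_0\lesssim\varepsilon\varphi_0$ and $L\varphi_1\lesssim\varphi_0$ for $|y|\ge2$. For $0<|y|\le1/2$, the same bounds hold for the contribution of the univalent branches, except for the contribution of $g$ to $L\varphi_1$.

Since $g(\omega y)=\omega g(y)$, the distortion theorem gives $\mu g(y)=y(1+O(|y|^2))$ and $\mu g'(y)=1+O(|y|^2)$. As $\sigma<2$, it follows that
$$\varphi_1(g(y))|g'(y)|^s=\mu^{\sigma-s}|y|^{-\sigma}\big(1+O(|y|^2)\big)=\mu^{-s/D}\varphi_1(y)+O(1).$$

The preimages in $U$ contribute
$$|y|^{-\sigma}D^{-s}\sum_{\zeta^D=y}|\psi'(\zeta)|^s\,|1-\psi(\zeta)^p|^{-e}$$
to $L\varphi_0$ and $L\varphi_1$, with $e=2s/p$ and $e=(2s-\sigma)/p$ respectively. The sum runs over the rotations of one root $\zeta$ and is subharmonic in $\zeta$. By Lemma 2.4(d) and the maximum principle, both contributions are $O(\varepsilon'\varphi_1(y))$.

We have shown that on $J'$, for some $C\ge1$,
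$$L\varphi_0\le C\varepsilon\varphi_0+C\varepsilon'\varphi_1,\qquad L\varphi_1\le C\varphi_0+(\mu^{-s/D}+C\varepsilon')\varphi_1.$$
For $\varphi=4C\varphi_0+\varphi_1$ this gives
$$L\varphi\le(C+4C^2\varepsilon)\varphi_0+(\mu^{-s/D}+5C^2\varepsilon')\varphi_1.$$
Now $\mu^{-s/D}\le1-c/d$, while $\varepsilon\to0$ and $d\varepsilon'\to0$. So Lemma 2.5 applies for large $n$.

*The case $k>m$.* Put $\varphi_1(x)=|1-x^p|^{-s/p}$, so that $\varphi_1\asymp(1+|x|)^{-s}$ on $X$. Lemma 2.4(b) gives $L\varphi_1\lesssim1$ on $Y$. By (M), the univalent branches contribute $O(\varepsilon\varphi_0)$ to $L\varphi_0$ and $O(\varphi_0)$ to $L\varphi_1$, both for $|y|\le1/2$ and for $|y|\ge2$.

For $|y|\ge2$, the preimages in $U$ contribute $|y|^{-s}\Theta_0$ and $|y|^{-s}\Theta_1$ respectively, where
$$\Theta_0=D^{-s}\sum_{\zeta^D=1/y}\frac{|\zeta\psi'(\zeta)|^s}{|1-\psi(\zeta)^p|^{2s/p}},\qquad \Theta_1=D^{-s}\sum_{\zeta^D=1/y}\frac{|\zeta\psi'(\zeta)/\psi(\zeta)|^s}{|1-\psi(\zeta)^p|^{s/p}}.$$
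Both are subharmonic in $\zeta$. So Lemma 2.4(a,c) gives $\Theta_0\lesssim\varepsilon$ and $\Theta_1\lesssim\varepsilon+d^{1-s}$.

There is therefore a $d_0=d_0(p,s)$ such that $|y|^{-s}\Theta_1\le2^{1-s}\varphi_1(y)$ whenever $d\ge d_0$ and $n$ is large.

If $d<d_0$, we use the distortion theorem and $|\psi'(0)|\le4$. They give $\Theta_1\le D^{1-s}(1+O(|\zeta|))$ for $|\zeta|\le1/2$. Since $3\le D\le pd_0+1$, there is an $R_0=R_0(p,s)$ such that $|y|^{-s}\Theta_1\le2^{1-s}\varphi_1(y)$ for $|y|\ge R_0$. For $2\le|y|\le R_0$ we have $|y|^{-s}\Theta_1\lesssim\varphi_0(y)$.

Thus, on $J'$,
$$L\varphi_0\le C\varepsilon\varphi_1,\qquad L\varphi_1\le C\varphi_0+2^{1-s}\varphi_1.$$
For large $n$, Lemma 2.5 applies to $\varphi=2C\varphi_0+\varphi_1$. ∎

The matching lower bound comes from orbits that pass close to $\infty$, land very close to $0$, and then slowly escape from $0$.

**Theorem 2.7.** *Along a sequence with $k<m$, $n\to\infty$ and $d/\log n\to\infty$, we have for all large $n$*
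$$\dim J\ge\frac{\log(cd^2/\log n)}{\log(Cd/\delta)}.$$

*Proof.* Let $\Omega$ be the sphere minus the arc $\{e^{i\theta}:0\le\theta\le2\pi(p-1)/p\}$. The only critical value of $h^j$ in $\Omega$ is $0$, and $0$ is not a critical point of $h^j$. By the covering property, $h^{-j}$ has a univalent branch $g_j$ on $\Omega$ with $g_j(0)=0$ and $g_j'(0)=\mu^{-j}$. It omits $\infty$, which is another preimage of $0$.

Put $G_j(u)=g_j(1/u)$. Since $\Omega$ is a fixed domain, the distortion theorem gives
$$|G_j(u)|\asymp|G_j'(u)|\asymp\mu^{-j}\qquad(|u|\le3/4).$$

Fix a small constant $\eta>0$ and consider all $j$ with $\eta^2\le\mu^{-j/D}\le\eta$. There are at least $cd/\log n$ of them. For each such $j$ and each of the $D$ branches of the root, define
$$F(u)=\psi\big(G_j(u)^{1/D}\big).$$
Then $F$ is univalent in $|u|<3/4$, and $h^{j+1}(1/F(u))=1/u$.

For small $\eta$, Lemma 2.2 and the distortion theorem show that $F$ maps $V=\{|u|\le1/2\}$ into its interior. They also give
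$$|F(u)-F(u')|\asymp\frac{|\psi'(0)|}{D}|u-u'|\qquad(u,u'\in V).$$
For large $n$, each $F$ is thus a contraction with lower Lipschitz constant at least $c\delta/d$.

The sets $G_j(V)$ are pairwise disjoint for large $n$, because $\mu\to\infty$. As $\psi$ and the $G_j$ are injective, the sets $F(V)$ are pairwise disjoint too. We have obtained an iterated function system of $N\ge cd^2/\log n$ maps with disjoint images.

In the coordinate $x=1/u$, the limit set of this system lies in the closure of the repelling periodic points of $h$, and hence in $J$. For $N$ contractions with disjoint images and lower Lipschitz constant $r$, the limit set has dimension at least $\log N/\log(1/r)$ [1, Proposition 9.7]. ∎

*Proof of Theorem 1.2.* It suffices to consider sequences along which $\beta_{km}\to\beta$ and either always $k\ge m$ or always $k<m$. The set $J$ separates the basins of different roots, so $\dim J\ge1$. If $k\ge m$, then $\beta=0$, and Theorem 2.6 finishes the proof.

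If $k<m$, then $d=n^{\beta+o(1)}$ and $\delta=n^{-2(1-\beta)/p+o(1)}$. For $\Delta_p(\beta)<s<2$ we have $\beta(2-s)<2s(1-\beta)/p$, so $d^{2-s}\delta^s\to0$. Theorem 2.6 gives $\limsup\dim J\le\Delta_p(\beta)$; this bound is trivial when $\Delta_p(\beta)=2$. If $\beta>0$, Theorem 2.7 gives
$$\liminf\dim J\ge\frac{2\beta}{\beta+2(1-\beta)/p}=\frac{2p\beta}{2+(p-2)\beta}.\qquad∎$$

On the diagonal the preimages can be located precisely, and Theorem 1.2 can be sharpened. Put
$$w_j(x)=\frac{|1-\omega|}{|x-\omega^j|\,|x-\omega^{j+1}|},\qquad \chi(\theta)=e^{i\pi/p}\tan^{2/p}(\theta/2).$$
The function $\chi$ maps the strip $0<\operatorname{Re}\theta<\pi$ conformally onto the sector $0<\arg x<2\pi/p$. Define
$$\Phi(\theta)=\sum_{j=0}^{p-1}\big(w_j(\chi(\theta))\,|\chi'(\theta)|\big)^s,\qquad \Lambda_p(s)=\frac1{2\pi}\int_0^\pi\Phi(\theta)\,d\theta.$$
For $0<\theta<\pi$ we have $\Phi(\theta)\asymp(\sin\theta)^{-\kappa}$, where $\kappa=(1-2/p)s$. So for $p\ge3$, $\Lambda_p$ is finite and analytic on $0<s<p/(p-2)$.

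**Theorem 2.8.** *Fix $p\ge3$ and $1<s_0<\min\{2,p/(p-2)\}$, and let $n=2m+1$. For large $n$ the equation $n^{s-1}=\Lambda_p(s)$ has exactly one root $s_n\in(1,s_0)$, and*
$$\dim J_{mm}=s_n+O\Big(\frac{n^{-2/p}}{\log n}\Big).$$
*In particular,*
$$\dim J_{mm}=1+\frac{\log\Lambda_p(1)}{\log n}+O\Big(\frac1{\log^2n}\Big),\qquad \Lambda_p(1)\ge2-\frac2p>1.$$

*Proof.* All estimates below are uniform for $1\le s\le s_0$.

*The root $s_n$.* The integral of $w_j$ along the ray $\arg x=\pi/p$ is the length of the image of this ray under $\log\frac{x-\omega^{j+1}}{x-\omega^j}$. The quotient runs from $\omega$ to $1$, so this length is at least $2\pi/p$. For $j=0$, direct integration gives $2\pi(1-1/p)$. Hence $\Lambda_p(1)\ge2-2/p$.

The function $(s-1)\log n-\log\Lambda_p(s)$ is negative at $s=1$ and has derivative $\log n+O(1)$. This gives the existence and uniqueness of $s_n$, and its stated expansion.

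*An asymptotic formula for $h$.* Here $D=1$ and $b=0$. The chain rule and (2.1) give
$$\tfrac12S(h\circ\chi)=\frac{n^2}4+V(\theta),\qquad V(\theta)=\frac{1/4-\nu^2}{\sin^2\theta}.$$
Following the Liouville–Green method [12, Chapter 6], we look for solutions of $v''+(n^2/4+V)v=0$ in the form $v_\pm=e^{\pm in\theta/2}f_\pm$, where
$$f_\pm(\theta)=1\pm\frac1{in}\int_\theta^{\theta\pm i\infty}\big(1-e^{\pm in(t-\theta)}\big)V(t)f_\pm(t)\,dt.$$
The paths are vertical, so the bracket has modulus at most $2$. Also $\int|dt|/|\sin t|^2\le\pi/\sin\alpha$, where $\alpha=\operatorname{Re}\theta$. Successive approximation yields holomorphic solutions with $f_\pm=1+O(1/(n\sin\alpha))$ for $n\sin\alpha\ge1$, and $v_-=\overline{v_+}$ on the real axis.

The function $h\circ\chi$ is a Möbius transform of $v_+/v_-$. As $\theta\to\pi/2+i\infty$, these two functions tend to $\omega$ and $0$. As $\theta\to\pi/2-i\infty$, they tend to $1$ and $\infty$. So, with $q(y)=(y-\omega)/(y-1)$, the function $q\circ h\circ\chi$ is a constant multiple of $v_+/v_-$.

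For real $\theta$, the point $h(\chi(\theta))$ lies on the line $e^{i\pi/p}\mathbb R$, where $|q|=1$. The constant therefore has modulus $1$. Thus, for $n\sin\alpha\ge C$ and some real $\gamma$,
$$q\big(h(\chi(\theta))\big)=e^{i(n\theta+\gamma)+E(\theta)},\qquad |E|\lesssim\frac1{n\sin\alpha},\qquad |E'|\lesssim\frac1{n\sin^2\alpha}.\tag{2.6}$$
The last bound follows from Cauchy's inequality.

*The sum over preimages.* Let $y\in J'$, so that $|q(y)|\asymp1$. Put $\alpha_l=2\pi l/n$, and take those $l$ for which $C_1/n\le\alpha_l\le\pi-C_1/n$, with $C_1$ a large constant. There are $m-O(1)$ of them.

By (2.6) and Rouché's theorem, each such $l$ gives a preimage $x_l=\chi(\theta_l)$ of $y$ with $\theta_l=\alpha_l+O(1/n)$, and these preimages are distinct. Since $|q'/q|=w_0$, differentiating (2.6) gives
$$\frac1{|h'(x_l)|}=\frac{w_0(y)\,|\chi'(\theta_l)|}{n}\Big(1+O\Big(\frac1{n\sin\alpha_l}\Big)\Big).$$

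Let $\varphi=\sum_jw_j^s$, so that $\varphi\asymp\varphi_0$ on $X$. On the disc $|\theta-\alpha_l|\le c\sin\alpha_l$, each function $\log(w_j(\chi)|\chi'|)$ is harmonic with bounded oscillation. Hence $|\nabla\Phi|\lesssim(\sin\alpha_l)^{-\kappa-1}$ on the disc of half this radius. Since $\kappa$ stays in a compact subset of $(0,1)$, comparison of the Riemann sum with the integral gives
$$\sum_l\varphi(x_l)|h'(x_l)|^{-s}=\frac{w_0(y)^s}{n^s}\Big(\frac n{2\pi}\int_0^\pi\Phi\,d\theta+O(n^\kappa)\Big).$$
By rotation, the $j$th sector gives the same expression with $w_j(y)$ in place of $w_0(y)$.

This accounts for all but $O(1)$ of the $pm+1$ preimages. For $y\in Y$, (2.4) with $\tau=1$ gives
$$\rho(x)\,r\lesssim\frac{r}{1+nr^{p/2}}\le n^{-2/p},\qquad r=\min\{|x|,1/|x|\}.$$
By (M), any single preimage of any $y\in J'$ therefore contributes $O(n^{-2s/p}\varphi(y))$. As $\kappa-s=-2s/p$, we conclude that
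$$L\varphi=\big(n^{1-s}\Lambda_p(s)+O(n^{-2s/p})\big)\varphi\qquad\text{on }J'.\tag{2.7}$$

*The dimension.* All critical points of $h_{mm}$ are fixed, so this map is hyperbolic. Bowen's formula [13] states that $\dim J$ is then the unique zero of the strictly decreasing function $s\mapsto\lim_l l^{-1}\log L^l\varphi_0(y)$, where $y\in J'$.

For a large constant $C$, the factor in (2.7) is less than $1$ at $s=s_n+Cn^{-2/p}/\log n$ and greater than $1$ at $s=s_n-Cn^{-2/p}/\log n$. So $\dim J$ lies between these two values. ∎

**Remark.** For $p=3$, the integrals of $w_0,w_1,w_2$ along the ray $\arg x=\pi/3$ are $4\pi/3$, $2\log(2+\sqrt3)$ and $2\log(2+\sqrt3)$. Hence
$$\Lambda_3(1)=\frac23+\frac2\pi\log(2+\sqrt3)=1.505\ldots,$$
which gives the formula in the Introduction. For $p=2$ one finds $\Lambda_2\equiv1$, in agreement with the fact that $J_{mm}$ is then the imaginary axis together with $\infty$ [8].

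## References

[1] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed., Wiley, 2003.

[2] E. S. Gawlik, Rational minimax iterations for computing the matrix $p$th root, arXiv:1903.06268.

[3] O. Gomilko, D. B. Karp, M. Lin, K. Ziętak, Regions of convergence of a Padé family of iterations for the matrix sector function and the matrix $p$th root, *J. Comput. Appl. Math.* 236 (2012), 4410–4420.

[4] C.-H. Guo, D. Lu, A study of Schröder's method for the matrix $p$th root using power series expansions, arXiv:1807.04251.

[5] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, 2008.

[6] B. Iannazzo, A family of rational iterations and its application to the computation of the matrix $p$th root, *SIAM J. Matrix Anal. Appl.* 30 (2008), 1445–1462.

[7] D. B. Karp, M. Lin, Convergence analysis of a Padé family of iterations for the matrix sector function, arXiv:1102.3957.

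[8] C. Kenney, A. J. Laub, Rational iterative methods for the matrix sign function, *SIAM J. Matrix Anal. Appl.* 12 (1991), 273–291.

[9] B. Laszkiewicz, K. Ziętak, A Padé family of iterations for the matrix sector function and the matrix $p$th root, *Numer. Linear Algebra Appl.* 16 (2009), 951–970.

[10] C. T. McMullen, Hausdorff dimension and conformal dynamics II: Geometrically finite rational maps, *Comment. Math. Helv.* 75 (2000), 535–593.

[11] Z. Nehari, The Schwarzian derivative and schlicht functions, *Bull. Amer. Math. Soc.* 55 (1949), 545–551.

[12] F. W. J. Olver, *Asymptotics and Special Functions*, Academic Press, 1974.

[13] D. Ruelle, Repellers for real analytic maps, *Ergodic Theory Dynam. Systems* 2 (1982), 99–107.

[14] A. Wagemakers, A. Srivastava, M. A. F. Sanjuán, Basin adjacency graphs: a new approach to characterizing basins of attraction, arXiv:2611.15626.

[15] F. Yang, J. Zeng, On the dynamics of a family of generated renormalization transformations, arXiv:1312.1617.
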